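\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Memory limits of adaptive thresholding\\ in 1-bit compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 1-bit compressed sensing, thresholds computed from earlier output bits can make the reconstruction error decay exponentially in the number $M$ of measurements. We study how much memory this feedback requires. The signal has $k$ Gaussian nonzero entries among $N$, and the measurements are Gaussian and noiseless. The threshold controller learns about the signal only through the output bits and retains $B$ bits between measurements; the decoder is unrestricted. Suppose first that the rows of the matrix are revealed one at a time. At any fixed density $k/N$, we prove that the optimal typical error is of order $(k/M)2^{-B/k}$, provided that $k\ge3$, $M\ge2B$ and $M/k$ exceeds a constant. We also quantify the dependence on the density. Suppose next that the controller knows the whole matrix in advance. For $20\le k\le M\le e^{k/2}$ and every $\eta>0$, the error is still at least $c_\eta(k/M)^{C_\eta}2^{-(1+\eta)B/k}$. In this range, an error $\varepsilon$ that is smaller than every power of $k/M$ therefore requires $(1-o(1))k\log_2(1/\varepsilon)$ bits of memory. For feedback through the output bits, this gives a negative answer to a question of Baraniuk, Foucart, Needell, Plan and Wootters on low-memory quantizers with exponential error decay.
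\end{abstract}

\section{Introduction}

Compressed sensing (CS) recovers a vector $x\in\R^N$ with $k$ nonzero entries from a small number of linear measurements \cite{CRT,Donoho}. A physical device must quantize these measurements, and its simplest option is a comparator. This leads to 1-bit CS \cite{BB}, in which only the signs of the measurements are recorded. If the comparator has an adjustable offset, its output is
\begin{equation}
y=\sign(\Phi x+\lambda),\label{eq:meas}
\end{equation}
where $\Phi$ is an $M\times N$ matrix and $\lambda=(\lambda_t)$ is a vector of thresholds. Nonzero thresholds reveal the amplitude of the signal in addition to its direction \cite{KSW}, and they raise the question of how they should be chosen.

Xu and Kabashima \cite{XK} examined this question for $l_1$ reconstruction by the replica method. They found that a tuned constant threshold performs better than tuned Gaussian thresholds. They also proposed a feedback rule that moves the threshold up or down according to a running frequency of positive outputs. The rule needs only a few registers, and in their experiments it comes close to the best constant threshold. However, thresholds chosen in advance cannot give a worst-case error of smaller order than $k/M$ \cite{GVT,JLBB}. Further upper and lower bounds for such thresholds can be found in \cite{CY,CMY}.

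A different kind of feedback places each threshold according to a current estimate of the entire signal \cite{Kamilov,FSL}. Baraniuk, Foucart, Needell, Plan and Wootters \cite{BFNPW} proved that this achieves an error of $\exp(-cM/(k\log(N/k)))$ with Gaussian matrices. They asked whether comparable rates are possible for low-memory quantizers that avoid such a calculation \cite[Section 1.2.1]{BFNPW}.

These two kinds of feedback differ greatly in what they store, which suggests treating the memory of the threshold rule as a resource. We allow the rule any amount of computation, but only $B$ bits of signal-dependent memory. The decoder receives all $M$ output bits. Counting the cells formed by the $M2^B$ hyperplanes that such a rule might use gives an error bound of order $(k/M)2^{-B}$. This would leave room for an error $\varepsilon$ with a single register of $\log_2(1/\varepsilon)$ bits.

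We show that the relevant exponent is $B/k$ rather than $B$. Our results concern Gaussian matrices and sparse signals with Gaussian nonzero entries. If the rule cannot see future rows of $\Phi$ and $M\ge k\ge3$, the typical error is at least a constant times $(k/M)r(B)$, for an explicit function $r(B)\ge2^{-B/k}$. For sufficiently large $M$, a two-stage rule attains this bound. It does so up to a universal constant outside a transitional range of $B$, and up to a factor of order $\log^{3/2}(eN/k)$ inside that range. If the rule knows all of $\Phi$, it can reserve its memory for the rows that are about to arrive, and a different argument is needed. For $20\le k\le M\le e^{k/2}$, we prove that even then a bounded number of bits per nonzero entry permits only polynomial decay in $M/k$.

The restriction to feedback through the output bits is that of \cite{XK,BFNPW}, and it matters. The noise-shaping quantizers of Chou and G\"unt\"urk \cite{CG} feed back unquantized residuals, and they achieve exponential decay for Gaussian frames with a small analog state. Our problem also differs from memory-bounded learning \cite{Raz,SSV,OpenAI}, where the estimate must be read from the limited memory. Here the estimate may be much more precise than anything the controller can store.

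Several of our tools have earlier sources. Bounding the progress of a small-memory computation over a short time window goes back to Borodin and Cook \cite{BC}, and nested accuracy levels appear in memory lower bounds for convex feasibility \cite{YB}. Our Fourier estimate adapts a standard argument for projections of measures \cite{Mattila}. Splitting a posterior distribution at its median is Horstein's idea \cite{Horstein}; the rule of \cite{Kamilov} is a close relative.

Section 2 defines the model. Section 3 explains the method and states the lower bounds, Section 4 describes the matching threshold rule, and Section 5 concludes. The appendices contain the proofs of the three theorems.

\section{Problem set up}

Let $3\le k\le N$. The support $S$ of the signal is a uniformly random $k$-subset of $\{1,\dots,N\}$, and the entries on $S$ are independent $\mathcal N(0,1/k)$ variables. We write $\pi$ for the law of $x$ and $\|\cdot\|$ for the Euclidean norm, so that $\E\|x\|^2=1$. The rows $a_1,\dots,a_M$ of $\Phi$ are independent $\mathcal N(0,I_N)$ vectors, independent of $x$. Up to known scale factors, this is the model of \cite{XK} conditioned on the number of nonzero entries.

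Let $\omega$ be a random seed independent of $(x,\Phi)$. A \emph{$B$-bit controller} starts from a fixed state $s_0\in\{0,1\}^B$ and runs
\begin{equation}
\lambda_t=F_t(s_{t-1};\Phi,\omega),\qquad
y_t=\sign(a_t\cdot x+\lambda_t),\qquad
s_t=U_t(s_{t-1},y_t;\Phi,\omega)\in\{0,1\}^B.\label{eq:controller}
\end{equation}
The functions $F_t$ and $U_t$ are arbitrary measurable maps, and $\sign(0)=1$. Thus the clock, the seed, read-only access to the matrix and the workspace used within one step are all free. The controller is \emph{causal} if $F_t$ and $U_t$ depend on $\Phi$ only through $a_1,\dots,a_t$. A \emph{decoder} is any measurable function $\hat x=\hat x(y,\Phi,\omega)$.

To state the results, put
\begin{equation}
H=\log_2\binom Nk,\qquad \Lambda=1+\frac Hk,\qquad
R(u)=k\log_2\frac1u+H\left(1-u^{2/3}\right)\quad(0<u\le1).\label{eq:R}
\end{equation}
The two terms of $R(u)$ represent the bits needed for the amplitudes and the positions of the entries at resolution $u$. A fraction of order $u^{2/3}$ of the entries is too small to matter at that resolution. The function $R$ decreases from $\infty$ to $0$, and we denote its inverse by $r:[0,\infty)\to(0,1]$. The definition gives
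\begin{equation}
R(vu)\ge R(u)+k\log_2(1/v)\quad(0<v\le1),\qquad
2^{-B/k}\le r(B)\le2^{-(B-H)/k}.\label{eq:rprop}
\end{equation}
The letters $c$ and $C$ denote positive universal constants that may change from line to line. We do not optimize them.

\section{Analysis}

\subsection{Method}

We measure how much the output bits reveal to an observer who already knows the signal at a resolution $\delta\in(0,1]$. Let
\[
\tilde x=x+\delta w,
\]
where $w$ is supported on $S$ and has fresh independent $\mathcal N(0,1/k)$ entries there. With $\psi(u)=1/(1+e^{-u})$, define
\begin{equation}
Q(y\mid\tilde x)=\prod_{t=1}^M\psi\!\left(\frac{y_t(a_t\cdot\tilde x+\lambda_t)}{\delta}\right),
\qquad \mathcal L_\delta=-\ln Q(y\mid\tilde x).\label{eq:Q}
\end{equation}
Given $(\Phi,\omega)$, the threshold $\lambda_t$ is a function of $y_1,\dots,y_{t-1}$. Since $\psi(u)+\psi(-u)=1$, it follows that $Q(\cdot\mid\tilde x)$ is a probability distribution on $\{-1,1\}^M$. We call $\mathcal L_\delta$ the code length at resolution $\delta$.

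Let $d_t=|a_t\cdot x+\lambda_t|$ be the margin of measurement $t$, and let $a_{t,S}$ be the restriction of $a_t$ to $S$. From $-\ln\psi(u)\le e^{-u}$ we obtain
\begin{equation}
\E_w\left[-\ln\psi\!\left(\frac{y_t(a_t\cdot\tilde x+\lambda_t)}{\delta}\right)\right]
\le\E_w\,e^{-y_t(a_t\cdot\tilde x+\lambda_t)/\delta}
=\exp\left(-\frac{d_t}\delta+\frac{\|a_{t,S}\|^2}{2k}\right).\label{eq:loss}
\end{equation}
Measurements with margins much larger than $\delta$ therefore cost very little.

We will repeatedly use the following bound. If $\xi$ is Gaussian in $\R^n$ with covariance $vI_n/n$, then
\begin{equation}
\sup_z\Prob(\|\xi-z\|\le u)\le\left(\sqrt{e/v}\,u\right)^n.\label{eq:ball}
\end{equation}
Indeed, its density is at most $(2\pi v/n)^{-n/2}$, and the ball has volume at most $(2\pi e/n)^{n/2}u^n$.

\begin{lemma}\label{lem:decode}
Suppose that an event $\mathcal A$ and a number $V>0$ satisfy $\E[\one_{\mathcal A}\mathcal L_\delta]\le Vk$. Then every decoder obeys
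\[
\Prob\left(\|\hat x-x\|\le e^{-100V}\delta/300\right)\le\Prob(\mathcal A^c)+0.02.
\]
\end{lemma}

\begin{proof}
Markov's inequality gives $\Prob(\mathcal A,\ \mathcal L_\delta>100Vk)\le0.01$. Given $(\tilde x,\Phi,\omega)$, the signal is Gaussian on $S$ with covariance $vI_k/k$, where $v=\delta^2/(1+\delta^2)\ge\delta^2/2$. Hence, by \eqref{eq:ball},
\begin{align*}
\Prob(\mathcal L_\delta\le100Vk,\ \|\hat x-x\|\le\varepsilon)
&\le e^{100Vk}\,\E\sum_{y'}Q(y'\mid\tilde x)\,\one\{\|\hat x(y',\Phi,\omega)-x\|\le\varepsilon\}\\
&\le e^{100Vk}(3\varepsilon/\delta)^k.
\end{align*}
For $\varepsilon=e^{-100V}\delta/300$, the last expression equals $100^{-k}$.
\end{proof}

To prove a lower bound, it is thus enough to find a resolution at which the code length is $O(k)$.

\subsection{Resulting bounds}

\begin{theorem}[Causal controllers]\label{thm:causal}
Let $M\ge k\ge3$. For every causal $B$-bit controller and every decoder, with probability at least $0.9$,
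\begin{equation}
\|\hat x-x\|\ge c\,\frac kM\,r(B).\label{eq:causal}
\end{equation}
\end{theorem}

The reason is that a $B$-bit state leaves the signal uncertain at scale $r(B)$. A fresh row projects this uncertainty onto a line, where its density is typically $O(1/r(B))$. Wherever the threshold is placed, the measurement contributes $O(\delta/r(B))$ to the code length. The proof is given in Appendix~\ref{app:causal}.

\begin{theorem}[Controllers that know the whole matrix]\label{thm:full}
For every $\eta>0$ there are constants $c_\eta,C_\eta>0$ with the following property. Let $20\le k\le M\le e^{k/2}$. For every $B$-bit controller and every decoder, with probability at least $0.9$,
\begin{equation}
\|\hat x-x\|\ge c_\eta\left(\frac kM\right)^{C_\eta}2^{-(1+\eta)B/k}.\label{eq:full}
\end{equation}
This remains true if the controller and the decoder are told the support $S$.
\end{theorem}

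Here the next row is not independent of the state. The controller may store accurate predictions for a few upcoming measurements, or discard information and acquire it again later. We handle this by dividing the information in the state among a geometric sequence of resolutions. To produce about $k$ small margins at one resolution, the controller must either produce many more at the preceding resolution, or keep a corresponding amount of information in memory while it works. A potential function accounts for both costs at all resolutions together. The proof is given in Appendix~\ref{app:full}.

\subsection{Consequences and observations}

\emph{Memory needed for fast decay.} Under the assumptions of Theorem~\ref{thm:full}, any scheme that has error at most $\varepsilon$ with probability greater than $0.1$ must satisfy
\begin{equation}
B\ge\frac{k}{1+\eta}\left(\log_2\frac1\varepsilon-C'_\eta\log_2\frac{2M}k\right).\label{eq:memory}
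\end{equation}
If $\log(1/\varepsilon)/\log(2M/k)\to\infty$, this gives $B\ge(1-o(1))k\log_2(1/\varepsilon)$. The controller then needs enough room to store all the nonzero entries at the final precision. In particular, the rate $\varepsilon=2^{-\zeta M/k}$, with $\zeta>0$ fixed and $M/k\to\infty$, requires $B\ge(1-o(1))\zeta M$. Since $\|x\|\le2$ with probability at least $0.99$, the same conclusions apply, after rescaling, to guarantees that are uniform over the sparse vectors in the unit ball, such as those of \cite{BFNPW}.

\emph{The large system limit.} Consider the Bernoulli--Gaussian model of \cite{XK}, with density $\rho$ and nonzero entries of variance $\sigma_0^2$. Let $M/N\to\alpha>\rho$ and $B/N\to\beta$. Conditioning on $k$, and using $k/N\to\rho$, Theorem~\ref{thm:causal} shows that the mean squared error per component obeys
\begin{equation}
\liminf_{N\to\infty}\mathrm{MSE}\ge c\,\rho\sigma_0^2\left(\frac\rho\alpha\right)^2 2^{-2\beta/\rho}
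\end{equation}
for all causal controllers and all decoders. The frequency rule of \cite{XK}, implemented with registers of $o(N)$ bits, has $\beta=0$. That rule was designed to cope with an unknown signal scale. Our bound shows that no causal refinement of it with $o(N)$ bits can improve on the order $\alpha^{-2}$.

\emph{The role of the matrix.} Some assumption on $\Phi$ is necessary. If each coordinate vector is used as a row $M/N$ times in succession, ordinary bisection gives exponential decay with $B=M/N$. The proof of Theorem~\ref{thm:full} uses the distribution of $\Phi$ only through the deterministic condition \eqref{eq:regular}, which excludes such repetitions.

\section{Learning algorithm for threshold}

The bound \eqref{eq:causal} is a product of two factors, and we attain them in two stages. The first stage fills the memory with bits that locate the signal to within a distance $\varrho$ of order $r(B)$. The second stage leaves the memory unchanged and collects the factor $k/M$.

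The rule uses the prior $\pi_G=\pi(\cdot\mid G)$. Here $G$ is the event of probability at least $0.99$, defined in \eqref{eq:G}, that $x$ does not have unusually many small entries. The learning time $n\le B$ and the radius $\varrho$ depend only on $(N,k,B)$ and are specified in Appendix~\ref{app:upper}.

\begin{enumerate}
\item[1)] \textbf{Learning.} For $t=1,\dots,n$, let $-\lambda_t$ be the smallest median of $a_t\cdot x$ under the posterior obtained from $\pi_G$ and the earlier measurements. Store $y_t$.
\item[2)] \textbf{Choice of a center.} Use the seed to draw $z$ from the resulting posterior. If the learning stage is omitted, take $z=0$. The vector $z$ can be recomputed from the stored bits, the earlier rows and the seed.
\item[3)] \textbf{Measurement with frozen memory.} For $t>n$, set $\lambda_t=-a_t\cdot z+\varrho\xi_t$, where the $\xi_t$ are independent standard Gaussians taken from the seed.
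\item[4)] \textbf{Reconstruction.} Put $h=\varrho k/M$. Among the vectors $v\in(h/\sqrt k)\mathbb Z^N$ that have at most $k$ nonzero entries and satisfy $\|v-z\|\le2\varrho$, return one that disagrees with the fewest signs from step 3.
\end{enumerate}

\begin{theorem}\label{thm:upper}
There is a universal constant $C_2$ with the following property. Let $k\ge3$ and $M\ge\max\{2B,\,k\Lambda^{3/2}\}$, and put $B_0=H+\frac32k\log_2\Lambda+C_2k$. If $B\le H/2$ or $B\ge B_0$, then the procedure above is a causal $B$-bit controller with a decoder that satisfies, with probability at least $0.9$,
\begin{equation}
\|\hat x-x\|\le C\,\frac kM\,r(B).\label{eq:upper}
\end{equation}
For $H/2<B<B_0$, the same holds with $C$ replaced by $C\Lambda^{3/2}$.
\end{theorem}

At a fixed density $\rho=k/N$ we have $H/k\le\log_2(e/\rho)$. By \eqref{eq:rprop}, Theorems~\ref{thm:causal} and~\ref{thm:upper} then show that the smallest error a causal controller can achieve with probability $0.9$ is of order
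\[
\frac kM\,2^{-B/k}
\]
for every $B$ and every $M\ge\max\{2B,k\Lambda^{3/2}\}$, with constants that depend only on $\rho$. In this expression, one additional bit of memory per nonzero entry has the same effect as doubling the number of measurements. We make no claim that the procedure is computationally efficient.

\section{Conclusion}

For sparse Gaussian signals and Gaussian measurements, the gain available from adaptive thresholds is limited by the memory of the feedback loop. For causal controllers and sufficiently many measurements, we determined this gain up to constants at every fixed density. For controllers that know the whole matrix, and for $20\le k\le M\le e^{k/2}$, we showed that superpolynomial accuracy requires about $k\log_2(1/\varepsilon)$ bits or more.

We have not determined whether the exponent $C_\eta$ in Theorem~\ref{thm:full} can be replaced by $1$. The factor $\Lambda^{3/2}$ in the transitional range of Theorem~\ref{thm:upper} also remains unresolved, as does the exact constant in the large system limit.

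\appendix

\section{Derivation of \eqref{eq:causal}}\label{app:causal}

\subsection{Prior mass of small balls}

Let $x_{(1)}\le\dots\le x_{(k)}$ be the absolute values of the nonzero entries of $x$, and define
\begin{equation}
G=\left\{x_{(i)}\ge\frac{i}{300k^{3/2}}\ \text{ for all }i=1,\dots,k\right\}.\label{eq:G}
\end{equation}
Each nonzero entry falls below the $i$th level with probability at most $i/(300k)$. Therefore
\[
\pi(G^c)\le\sum_{i\ge1}\binom ki\left(\frac i{300k}\right)^i\le\sum_{i\ge1}\left(\frac e{300}\right)^i<0.01.
\]

\begin{lemma}\label{lem:supports}
Let $C_0=300\sqrt3$, and let $x\in G$ have support $S$. For every $u>0$, the number of $k$-sets $S'$ with $\|x_{S\setminus S'}\|\le u$ is at most $(2e)^k2^{H(C_0u)^{2/3}}$. Moreover, if $C_0u\le1$, then
\begin{equation}
\pi\{x':\|x'-x\|\le u\}\le2^{-R(C_0u)}.\label{eq:smallball}
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta=(C_0u)^{2/3}$. The first claim is trivial when $\zeta>1$, so let $\zeta\le1$. If $j=|S\setminus S'|=|S'\setminus S|$, then \eqref{eq:G} gives $u^2\ge j^3/(C_0^2k^3)$, that is, $j\le\zeta k$. Choosing $S'\cap S$ and $S'\setminus S$ separately, we get at most
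\[
2^k\sum_{j\le\zeta k}\binom Nj\le2^k\left(\frac{eN}{\zeta k}\right)^{\zeta k}\le(2e)^k2^{\zeta H}
\]
sets. Here we used $(e/\zeta)^\zeta\le e$ and $(N/k)^k\le2^H$.

Only these supports contribute to \eqref{eq:smallball}. By \eqref{eq:ball}, each contributes at most $2^{-H}(\sqrt e\,u)^k$. Since $2e^{3/2}\le C_0$, the total is at most $(C_0u)^k2^{-H(1-\zeta)}=2^{-R(C_0u)}$.
\end{proof}

\subsection{Code length of one measurement}

\begin{lemma}\label{lem:one}
Let $x\sim\pi$, and let $s$ be a function of $x$ with at most $2^b$ values. Let $a\sim\mathcal N(0,I_N)$ be independent of $(x,w)$, let $\lambda=\lambda(s,a)$ be arbitrary, and put $y=\sign(a\cdot x+\lambda)$. Then
\[
\E\left[-\one_G(x)\ln\psi\!\left(\frac{y(a\cdot\tilde x+\lambda)}\delta\right)\right]\le\frac{C\delta}{r(b)}.
\]
\end{lemma}

\begin{proof}
Let $\pi_s$ be the unnormalized restriction of $\pi$ to the signals in $G$ with state $s$, and let $p_s$ be its mass. We omit states with $p_s=0$. Write $f(a,x)=\exp(\|a_{S(x)}\|^2/2k)$. Use \eqref{eq:loss} and the identity
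\[
e^{-|u|/\delta}=\frac\delta\pi\int_\R\frac{e^{\mathrm i\tau u}}{1+\delta^2\tau^2}\,d\tau .
\]
For fixed $(s,a)$, the threshold contributes only a phase. The expectation in the lemma is therefore at most
\begin{equation}
\frac\delta\pi\int_\R\sum_s\E_a\left|\int f(a,x)e^{\mathrm i\tau a\cdot x}\,d\pi_s(x)\right|d\tau.\label{eq:fourier}
\end{equation}

For two signals $x,x'$, let $m_i\in\{0,1,2\}$ be the number of their supports that contain $i$. Gaussian integration gives
\begin{align*}
\E_a\left[f(a,x)f(a,x')e^{\mathrm i\tau a\cdot(x-x')}\right]
&=\prod_{i=1}^N\left(1-\frac{m_i}k\right)^{-1/2}\exp\left(-\frac{\tau^2(x_i-x'_i)^2}{2(1-m_i/k)}\right)\\
&\le e^3e^{-\tau^2\|x-x'\|^2/2}.
\end{align*}
The inequality uses $\sum_im_i=2k$ and $-\ln(1-u)\le3u$ for $0\le u\le2/3$.

Define the measure $\Pi=\sum_sp_s^{-1}\pi_s\otimes\pi_s$, whose mass is at most one. Apply the Cauchy--Schwarz inequality first in $a$ and then in $s$. This bounds the sum over $s$ in \eqref{eq:fourier} by
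\begin{equation}
e^{3/2}\left(\int e^{-\tau^2\|x-x'\|^2/2}\,d\Pi\right)^{1/2}.\label{eq:pairs}
\end{equation}
For $C_0u\le r(b)$, equations \eqref{eq:smallball} and \eqref{eq:rprop} yield
\[
\Pi(\|x-x'\|\le u)\le2^{b-R(C_0u)}\le\left(\frac{C_0u}{r(b)}\right)^k\le\left(\frac{C_0u}{r(b)}\right)^3 .
\]
The final bound holds trivially for larger $u$. Consequently,
\[
\int e^{-\tau^2\|x-x'\|^2/2}d\Pi=\int_0^\infty\tau^2ue^{-\tau^2u^2/2}\,\Pi(\|x-x'\|\le u)\,du\le\min\left\{1,\frac{C}{|\tau r(b)|^{3}}\right\}.
\]
The integral of \eqref{eq:pairs} over $\tau$ is thus at most $C/r(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:causal}]
Condition on $(\omega,a_1,\dots,a_{t-1})$. The signal still has law $\pi$, the state $s_{t-1}$ is a function of $x$ with at most $2^B$ values, and $a_t$ is independent of $x$. Lemma~\ref{lem:one} applies to each $t$ and gives $\E[\one_G\mathcal L_\delta]\le CM\delta/r(B)$. Take $\delta=r(B)k/M\le1$ and apply Lemma~\ref{lem:decode} with $\mathcal A=G$.
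\end{proof}

\section{Derivation of \eqref{eq:full}}\label{app:full}

We may assume that $B\le M$, since any controller can be simulated by storing all the output bits. Fix $\gamma\in(0,1/4)$ such that $(1+\gamma)/(1-2\gamma)\le1+\eta$, and put
\[
j=\lceil(1-\gamma)k\rceil,\qquad\kappa=\sqrt{\gamma/e}\;e^{-2/\gamma}.
\]

\subsection{A property of the matrix}

Write $b_t=a_{t,S}/\sqrt k\in\R^k$. For a set $J$ of indices, let $\operatorname{vol}(J)$ be the square root of the Gram determinant of $(b_t)_{t\in J}$. We claim that, with probability at least $0.99$,
\begin{equation}
\|b_t\|\le2\ \text{ for all }t,\qquad\operatorname{vol}(J)\ge\kappa^j\ \text{ whenever }|J|=j.\label{eq:regular}
\end{equation}

By the Chernoff bound for $\chi^2_k$, the first condition fails with probability at most $Me^{-k(3-\ln4)/2}\le e^{-0.3k}$. For the second condition, Gram--Schmidt orthogonalization expresses $\operatorname{vol}(J)$ as a product of $j$ independent variables $(\chi^2_n/k)^{1/2}$, each with $n\ge\gamma k$. Let $Y$ be one of them multiplied by $\sqrt{e/\gamma}$. By \eqref{eq:ball}, $\Prob(Y\le u)\le u^{\gamma k}$ for $u\le1$, and hence $\E Y^{-\gamma k/2}\le2$. Markov's inequality gives $\Prob(\operatorname{vol}(J)<\kappa^j)\le(2e^{-k})^j$. Summing over at most $M^j$ sets gives at most $2e^{-k/2}$. Since $k\ge20$, the claim follows.

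Until the last paragraph of this appendix, we fix $S$, $\omega$ and a matrix satisfying \eqref{eq:regular}. We identify the signal with a vector $x\sim\mathcal N(0,I_k/k)$. All states, thresholds and outputs are now functions of $x$.

\subsection{Information at successive resolutions}

Choose the following constants in order. They depend only on $\gamma$.
\begin{itemize}
\item Take $\Gamma$ so large that $g=\Gamma/(4e^{52})$ satisfies $g\ge e$ and $\ln\Gamma\le(1+\gamma)\ln g$.
\item Put $A=2\ln(\Gamma/\gamma)$ and $C_*=\ln(2/\kappa)+(A^2+4)/2+A+3$.
\item Take $L\ge1$ so large that
\begin{equation}
(1-\gamma)(L-C_*)-16\Gamma-2\ge(1-2\gamma)L\ge\ln\Gamma.\label{eq:L}
\end{equation}
\item Put $\theta=\ln\Gamma/((1-2\gamma)L)\in(0,1]$.
\end{itemize}
We use the resolutions $\sigma_i=e^{-Li}$ for $0\le i\le\ell$, where
\begin{equation}
\ell=\left\lceil\frac{\ln(M/k)+\theta(B/k)\ln2}{\ln g}\right\rceil\le\frac{2M}k\le M-1.\label{eq:levels}
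\end{equation}
By successively adding independent Gaussian vectors, construct a Markov chain
\[
x\to\tilde x_\ell\to\tilde x_{\ell-1}\to\dots\to\tilde x_0,\qquad \tilde x_i-x\sim\mathcal N(0,\sigma_i^2I_k/k).
\]
Write $P_t(s\mid\tilde x_i)$ for the conditional probability that $s_t=s$ given $\tilde x_i$. Define the following functions of $x$:
\begin{equation}
K_i(t)=\E\left[-\ln P_t(s_t\mid\tilde x_i)\,\middle|\,x\right],\qquad
\nu_i(t)=e^{-d_t/\sigma_i},\qquad
n_i(t,t')=\sum_{t<\mu\le t'}\nu_i(\mu).
\end{equation}
The quantity $K_i(t)$ measures the information in the state that is finer than $\sigma_i$. The quantity $n_i$ is a smoothed count of the margins of order $\sigma_i$ or less. Note that $K_i(t)\ge0$, $K_i(0)=0$ and $0<\nu_{i+1}(t)\le\nu_i(t)\le1$.

\begin{lemma}\label{lem:four}
With probability at least $0.99$ over $x$, the following hold for all $0\le t\le t'\le M$ and all levels for which they are defined:
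\begin{align}
K_0(t)&\le B\ln2+2k,\label{eq:A}\\
K_{i+1}(t)&\le K_i(t)+2k,\label{eq:B}\\
K_i(t')&\le K_i(t)+8n_i(t,t')+2k.\label{eq:C}
\end{align}
On the same event, whenever at least $j$ indices $\mu\in(t,t']$ satisfy $d_\mu\le A\sigma_{i+1}$,
\begin{equation}
K_i(t)-K_{i+1}(t)\ge j(L-C_*)-16n_i(t,t')-2k.\label{eq:D}
\end{equation}
\end{lemma}

\begin{proof}
All the $K_i(t)$ are almost surely finite, because their expectations are conditional entropies of a finite random variable. If a random variable $X$ satisfies $\E e^X\le1$, then Jensen's and Markov's inequalities give
\begin{equation}
\Prob\bigl(\E[X\mid x]>2k\bigr)\le e^{-2k}.\label{eq:JM}
\end{equation}
We derive each instance of the four inequalities from one application of \eqref{eq:JM}. There are at most $4M(M+1)^2\le16e^{3k/2}$ instances, so the total failure probability is at most $16e^{-k/2}<0.01$.

\emph{The first two inequalities.} For \eqref{eq:A}, take $e^X=2^{-B}/P_t(s_t\mid\tilde x_0)$. For \eqref{eq:B}, take $e^X=P_t(s_t\mid\tilde x_i)/P_t(s_t\mid\tilde x_{i+1})$. In the latter case $\E e^X\le1$ because the conditional law of $s_t$ given $(\tilde x_i,\tilde x_{i+1})$ is $P_t(\cdot\mid\tilde x_{i+1})$.

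\emph{The third inequality.} A state $s$ at time $t$ and a sign sequence $y$ on $(t,t']$ determine all the thresholds in this window, as well as the final state. For such a pair put
\[
D_\mu=\frac{a_\mu\cdot\tilde x_i+\lambda_\mu}{\sigma_i},\qquad
Q(y\mid s,\tilde x_i)=\prod_{t<\mu\le t'}\psi(y_\mu D_\mu).
\]
For the pair that actually occurs, \eqref{eq:loss} and \eqref{eq:regular} give
\begin{equation}
\E[e^{-y_\mu D_\mu}\mid x]\le8\nu_i(\mu),\qquad
\E[-\ln Q(y\mid s_t,\tilde x_i)\mid x]\le8n_i(t,t').\label{eq:windowcost}
\end{equation}
Let $\bar Q(\cdot\mid\tilde x_i)$ be the law of the final state when $(s,y)$ is drawn from $P_t(s\mid\tilde x_i)Q(y\mid s,\tilde x_i)$. Take $e^X=\bar Q(s_{t'}\mid\tilde x_i)/P_{t'}(s_{t'}\mid\tilde x_i)$, so that $\E e^X\le1$. Since $\bar Q(s_{t'}\mid\tilde x_i)\ge P_t(s_t\mid\tilde x_i)Q(y\mid s_t,\tilde x_i)$, we have
\[
\E[X\mid x]\ge K_i(t')-K_i(t)-8n_i(t,t').
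\]
This proves \eqref{eq:C}.

\emph{The fourth inequality.} We extend the code so that it also describes a subset $J\subseteq(t,t']$. Put $p_\mu=\frac12e^{-|D_\mu|}$ and
\[
Q'(y,J\mid s,\tilde x_i)=Q(y\mid s,\tilde x_i)\prod_{\mu\in J}p_\mu\prod_{\mu\in(t,t']\setminus J}(1-p_\mu).
\]
This is a probability distribution on pairs $(y,J)$.

Given $\tilde x_i$, the vector $\tilde x_{i+1}$ is Gaussian with covariance $vI_k/k$, where
\[
v=\frac{(1+\sigma_{i+1}^2)(\sigma_i^2-\sigma_{i+1}^2)}{1+\sigma_i^2}\ge\frac{\sigma_i^2}4.
\]
By \eqref{eq:regular}, for $|J|=j$ the conditional density of $(a_\mu\cdot\tilde x_{i+1})_{\mu\in J}$ is at most $(2\pi v)^{-j/2}\kappa^{-j}$. Hence, for every \emph{fixed} triple $(s,y,J)$ with $|J|=j$, the variable
\[
\Psi(s,y,J)=\left(\frac{\kappa e^L}2\right)^j\exp\left(-\sum_{\mu\in J}\frac{(a_\mu\cdot\tilde x_{i+1}+\lambda_\mu)^2}{2\sigma_{i+1}^2}\right)
\]
satisfies $\E[\Psi(s,y,J)\mid\tilde x_i]\le1$.

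Now let $(s_t,y)$ be the pair that actually occurs, and let $J$ consist of the first $j$ indices in the window with $d_\mu\le A\sigma_{i+1}$. Set $e^X=0$ if there are fewer than $j$ such indices. Otherwise set
\[
e^X=\frac{P_t(s_t\mid\tilde x_i)}{P_t(s_t\mid\tilde x_{i+1})}\,Q'(y,J\mid s_t,\tilde x_i)\,\Psi(s_t,y,J).
\]
Given $(\tilde x_i,\tilde x_{i+1})$, a specified triple $(s,y,J)$ occurs with probability at most $P_t(s\mid\tilde x_{i+1})$. Therefore
\[
\E e^X\le\E\sum_{s,\,y,\,|J|=j}P_t(s\mid\tilde x_i)\,Q'(y,J\mid s,\tilde x_i)\,\E[\Psi(s,y,J)\mid\tilde x_i]\le1.
\]

It remains to bound $\E[X\mid x]$ from below when $J$ exists. For $\mu\notin J$ we have $-\ln(1-p_\mu)\le2p_\mu\le e^{-y_\mu D_\mu}$. For $\mu\in J$ we have $\E[-\ln p_\mu\mid x]\le\ln2+A+2$. Together with \eqref{eq:windowcost}, these give
\[
\E[-\ln Q'\mid x]\le16n_i(t,t')+(A+3)j.
\]
For $\mu\in J$ we also have $\E[(a_\mu\cdot\tilde x_{i+1}+\lambda_\mu)^2\mid x]\le(A^2+4)\sigma_{i+1}^2$. Thus
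\[
\E[\ln\Psi\mid x]\ge j\left(L-\ln(2/\kappa)-(A^2+4)/2\right).
\]
Combining the last two displays, we obtain
\[
\E[X\mid x]\ge K_{i+1}(t)-K_i(t)+j(L-C_*)-16n_i(t,t'),
\]
and \eqref{eq:D} follows from \eqref{eq:JM}.
\end{proof}

\subsection{Contraction of a potential}

Fix a signal for which Lemma~\ref{lem:four} holds. For a set $W$ of times, define
\[
Z_i(W)=\sum_{t\in W}\nu_i(t)\,e^{\theta K_i(t)/k},\qquad Z_i=Z_i(\{1,\dots,M\}).
\]

\begin{lemma}\label{lem:potential}
For $0\le i<\ell$, we have $Z_{i+1}\le Z_i/g+4e^{50}k$.
\end{lemma}

\begin{proof}
Divide $\{1,\dots,M\}$ into consecutive blocks, closing a block as soon as its total $\nu_{i+1}$-weight reaches $k$. This gives blocks $W_1,\dots,W_m$ with weights in $[k,2k]$, and a last block $W_{m+1}$, possibly empty, with weight less than $k$.

Apply \eqref{eq:C} at level $i+1$. It shows that $K_{i+1}$ increases by at most $50k$ between any two times that lie within three consecutive blocks. Applied with $t=0$, it also shows that $K_{i+1}\le50k$ on the first two blocks. Those two blocks therefore contribute at most $4e^{50}k$ to $Z_{i+1}$.

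For $1\le p\le m-1$, let $I_p=W_p\cup W_{p+1}$ and $q_p=\min_{t\in I_p}e^{\theta K_{i+1}(t)/k}$. Then
\begin{equation}
Z_{i+1}(W_{p+2})\le2e^{50}kq_p.\label{eq:charge1}
\end{equation}
We claim that
\begin{equation}
Z_i(I_p)\ge e^{-2}\Gamma kq_p.\label{eq:charge2}
\end{equation}

If $\sum_{t\in I_p}\nu_i(t)\ge\Gamma k$, the claim follows at once from \eqref{eq:B}. Suppose instead that this sum is less than $\Gamma k$. Whenever $d_\mu>A\sigma_{i+1}$,
\[
\nu_{i+1}(\mu)=\nu_i(\mu)\,e^{-(1-e^{-L})d_\mu/\sigma_{i+1}}\le e^{-A/2}\nu_i(\mu)=\frac\gamma\Gamma\,\nu_i(\mu).
\]
Such indices contribute at most $\gamma k$ to the $\nu_{i+1}$-weight of $W_{p+1}$. The remaining indices contribute at least $(1-\gamma)k$, and each contributes at most one. Hence $W_{p+1}$ contains at least $j$ indices with $d_\mu\le A\sigma_{i+1}$.

For any $t\in W_p$, we may therefore apply \eqref{eq:D} with $t'=\max W_{p+1}$. Since $n_i(t,t')<\Gamma k$, condition \eqref{eq:L} gives
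\[
K_i(t)-K_{i+1}(t)\ge(1-2\gamma)Lk,\qquad\text{and so}\qquad e^{\theta K_i(t)/k}\ge\Gamma q_p.
\]
As $\sum_{t\in W_p}\nu_i(t)\ge\sum_{t\in W_p}\nu_{i+1}(t)\ge k$, the claim holds in this case too.

Equations \eqref{eq:charge1} and \eqref{eq:charge2} imply $Z_{i+1}(W_{p+2})\le(2e^{52}/\Gamma)Z_i(I_p)$. Each time belongs to at most two of the sets $I_p$. Summing over $p$ and adding the first two blocks proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
By \eqref{eq:A}, $Z_0\le e^2M2^{\theta B/k}$. Lemma~\ref{lem:potential} and the choice \eqref{eq:levels} of $\ell$ give
\[
n_\ell(0,M)\le Z_\ell\le g^{-\ell}Z_0+8e^{50}k\le(e^2+8e^{50})k.
\]
Let $\mathcal A$ be the event, determined by $(x,\Phi,\omega)$, that \eqref{eq:regular} and the conclusions of Lemma~\ref{lem:four} hold. Then $\Prob(\mathcal A^c)\le0.02$, and \eqref{eq:loss} gives $\E[\one_{\mathcal A}\mathcal L_{\sigma_\ell}]\le Ck$. By Lemma~\ref{lem:decode}, the error is at least $c\sigma_\ell$ with probability at least $0.96$. Finally,
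\[
\sigma_\ell\ge e^{-L}\left(\frac kM\right)^{L/\ln g}2^{-(L\theta/\ln g)B/k},
\qquad\frac{L\theta}{\ln g}=\frac{\ln\Gamma}{(1-2\gamma)\ln g}\le1+\eta.
\]
All of these arguments, including the proof of Lemma~\ref{lem:decode}, hold conditionally on $S$. Revealing the support therefore does not change the conclusion.
\end{proof}

\section{Derivation of \eqref{eq:upper}}\label{app:upper}

\subsection{The learning stage}

\begin{lemma}\label{lem:learn}
There are universal constants $C_2,C_3$ with the following property. For $0<\delta\le\Lambda^{-3/2}$, there is a deterministic integer $n\le R(\delta)+C_2k$ such that, when $x\sim\pi_G$, steps 1 and 2 of the algorithm give $\Prob(\|x-z\|>C_3\delta)\le0.02$.
\end{lemma}

\begin{proof}
For the analysis, run the median rule on an infinite sequence of rows. Almost surely, every posterior law of $a_t\cdot x$ has no atoms. Each $y_t$ is therefore a fair bit given the rows and the earlier outputs. Write $\mathbb H$ and $\mathbb I$ for entropy and mutual information in bits, and set
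\[
e_t=\mathbb H(y_t\mid\tilde x,y_1,\dots,y_{t-1},a_1,\dots,a_t)\in[0,1].
\]

We first find a time at which $e_t$ is close to one. For any $T$, the chain rule and the data processing inequality give
\[
T=\mathbb H(y_1,\dots,y_T\mid a_1,\dots,a_T)\le\mathbb I(x;\tilde x)+\sum_{t\le T}e_t.
\]
Under $\pi_G$ we have $\E[\|x\|^2\mid S]\le2$. The capacity bound for the Gaussian channel \cite{CT} then yields
\[
\mathbb I(x;\tilde x)\le H+\frac k2\log_2\left(1+\frac2{\delta^2}\right)\le R(\delta)+2k,
\]
where we used $H\delta^{2/3}\le k$. Hence
\begin{equation}
\sum_{t\le T}(1-e_t)\le R(\delta)+2k.\label{eq:budget}
\end{equation}

Conditional entropy is at most the expected logarithmic loss of any predictor. Condition on the earlier rows and apply Lemma~\ref{lem:one} with $s=(y_1,\dots,y_{t-1})$. Since $\pi(G)\ge0.99$, this gives $e_t\le C\delta/r(t-1)$. For $T_0=\lfloor R(\delta)\rfloor$ it follows that
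\[
\sum_{t\le T_0}e_t\le C\delta\int_0^{R(\delta)}\frac{db}{r(b)}
=C\delta\int_\delta^1\frac{|R'(u)|}u\,du
\le C\left(\frac k{\ln2}+2H\delta^{2/3}\right)\le C'k.
\]
Together with \eqref{eq:budget}, this shows that $\sum_{T_0<t\le T}(1-e_t)\le C_1k$ for all $T>T_0$, with a universal constant $C_1$. Put $\epsilon_0=1/400$ and $C_2=C_1/\epsilon_0$. Some $t$ with $T_0<t\le T_0+\lceil C_2k\rceil$ must then satisfy $e_t\ge1-\epsilon_0$. Fix this $t$ and set $n=t-1\le R(\delta)+C_2k$.

Next we show that the margin at time $t$ is usually small. Let $h_2$ be the binary entropy function, and choose a universal $A\ge2$ with $h_2(A^{-2})+A^{-2}\le\epsilon_0$. Consider the event $\mathcal E=\{|a_t\cdot\tilde x+\lambda_t|\le A\delta\}$. Outside $\mathcal E$, the bit $y_t$ equals $\sign(a_t\cdot\tilde x+\lambda_t)$ unless $|a_t\cdot w|\ge A$. The latter event has probability at most $A^{-2}$, since $\E(a_t\cdot w)^2=1$. Revealing whether a disagreement outside $\mathcal E$ has occurred gives
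\[
e_t\le h_2(A^{-2})+\Prob(\mathcal E).
\]
Therefore
\[
\Prob(|a_t\cdot x+\lambda_t|>2A\delta)\le\Prob(\mathcal E^c)+A^{-2}\le2\epsilon_0.
\]

The vector $z$ is a posterior sample given the first $t-1$ measurements. Hence $(z,a_t,\lambda_t)$ has the same law as $(x,a_t,\lambda_t)$, and $\Prob(|a_t\cdot(x-z)|>4A\delta)\le4\epsilon_0$. The row $a_t$ is independent of $(x,z)$. If $\|x-z\|>8A\delta$, the conditional probability that $|a_t\cdot(x-z)|>4A\delta$ exceeds $1/2$. Thus $\Prob(\|x-z\|>8A\delta)\le8\epsilon_0=0.02$, and we may take $C_3=8A$.
\end{proof}

\subsection{The stage with frozen memory}

\begin{lemma}\label{lem:frozen}
Fix $x\in G$ and $z$ with $\|x-z\|\le\varrho\le\max\{10,C_3\}$. Suppose that $M\ge k\Lambda^{3/2}$ and that step 3 uses at least $M/2$ rows. Then step 4 returns a vector within $C\varrho k/M$ of $x$ with probability at least $0.98$.
\end{lemma}

\begin{proof}
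For a candidate $v$, let $Y(v)$ be its number of sign disagreements. This variable is binomial with success probability $\varphi/\pi$, where $\varphi$ is the angle between $(x-z,\varrho)$ and $(v-z,\varrho)$ in $\R^{N+1}$. The segment joining these vectors stays at distance at least $\varrho$ from the origin. Their lengths are at most $\sqrt5\varrho$, and they span a parallelogram of area at least $\varrho\|v-x\|$. Hence
\begin{equation}
\frac{\|v-x\|}{5\varrho}\le\varphi\le\frac{\|v-x\|}{\varrho}.\label{eq:angle}
\end{equation}

Recall that $h=\varrho k/M$. Rounding $x$ to the grid gives a candidate $v_*$ with $\|v_*-x\|\le h/2$. By \eqref{eq:angle}, $\E Y(v_*)\le k/2$, so $Y(v_*)\le50k$ with probability at least $0.99$.

Now consider the candidates with $uh<\|v-x\|\le2uh$, where $u\ge1000\pi$. Each satisfies $\E Y(v)\ge uk/(10\pi)\ge100k$. The Chernoff bound gives
\[
\Prob(Y(v)\le50k)\le e^{-uk/(80\pi)}.
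\]
To count these candidates, note that $Hh^{2/3}\le k\varrho^{2/3}\le Ck$. By Lemma~\ref{lem:supports}, each of them is supported in one of at most $\exp(Cku^{2/3})$ sets of size $k$. On a given set, the disjoint grid cubes centered at the candidates lie in a $k$-dimensional ball of radius $3uh$. Comparing volumes shows that there are at most $(13u)^k$ of them.

The probability that some candidate in this shell has $Y(v)\le50k$ is therefore at most
\[
\exp\left\{k\left(Cu^{2/3}+\ln(13u)-\frac u{80\pi}\right)\right\}.
\]
Sum this over $u=u_0,2u_0,4u_0,\dots$. For a sufficiently large universal $u_0$, the sum is at most $0.01$. Outside the two exceptional events, every minimizer of $Y$ lies within $u_0h$ of $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that $B\ge B_0$, and put $\delta=2^{C_2}r(B)$. By \eqref{eq:rprop}, $\delta\le\Lambda^{-3/2}$ and $R(\delta)+C_2k\le B$. Take $n$ from Lemma~\ref{lem:learn} and $\varrho=C_3\delta$. Then $n\le B\le M/2$, so the stored bits fit in the memory and at least $M/2$ fresh rows remain. Under $\pi$, the conditions $x\in G$ and $\|x-z\|\le\varrho$ hold together with probability at least $0.97$. Lemma~\ref{lem:frozen} gives \eqref{eq:upper} with probability at least $0.95$.

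If $B<B_0$, omit the learning stage and take $n=0$, $z=0$ and $\varrho=10$. Since $\Prob(\|x\|>10)\le0.01$, Lemma~\ref{lem:frozen} gives an error of at most $Ck/M$ with probability at least $0.96$. It remains to bound $r(B)$ from below. If $B\le H/2$, then $R(2^{-3/2})\ge B$, so $r(B)\ge2^{-3/2}$. In general, $R(2^{-C_2-1}\Lambda^{-3/2})\ge B_0>B$, so $r(B)\ge2^{-C_2-1}\Lambda^{-3/2}$. These two bounds prove the remaining assertions.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CRT} Cand\`es E J, Romberg J and Tao T 2006 {\it IEEE Trans. Inf. Theory} {\bf 52} 489
\bibitem{Donoho} Donoho D L 2006 {\it IEEE Trans. Inf. Theory} {\bf 52} 1289
\bibitem{BB} Boufounos P T and Baraniuk R G 2008 {\it Proc. 42nd Annu. Conf. Inf. Sci. Syst.} p~16
\bibitem{KSW} Knudson K, Saab R and Ward R 2014 One-bit compressive sensing with norm estimation, arXiv:1404.6853
\bibitem{XK} Xu Y and Kabashima Y 2016 Statistical mechanics analysis of thresholding 1-bit compressed sensing, arXiv:1605.01867
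\bibitem{GVT} Goyal V K, Vetterli M and Thao N T 1998 {\it IEEE Trans. Inf. Theory} {\bf 44} 16
\bibitem{JLBB} Jacques L, Laska J N, Boufounos P T and Baraniuk R G 2013 {\it IEEE Trans. Inf. Theory} {\bf 59} 2082
\bibitem{CY} Chen J and Yuan M 2024 Optimal quantized compressed sensing via projected gradient descent, arXiv:2407.04951
\bibitem{CMY} Chen J, Mazumdar A and Yuan M 2026 Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals, arXiv:2607.06750
\bibitem{Kamilov} Kamilov U S, Bourquard A, Amini A and Unser M 2012 {\it IEEE Signal Process. Lett.} {\bf 19} 607
\bibitem{FSL} Fang J, Shen Y and Li H 2013 One-bit quantization design and adaptive methods for compressed sensing, arXiv:1304.1969
\bibitem{BFNPW} Baraniuk R, Foucart S, Needell D, Plan Y and Wootters M 2014 Exponential decay of reconstruction error from binary measurements of sparse signals, arXiv:1407.8246
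\bibitem{CG} Chou E and G\"unt\"urk C S 2014 Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements, arXiv:1405.4628
\bibitem{Raz} Raz R 2016 Fast learning requires good memory: a time-space lower bound for parity learning, arXiv:1602.05161
\bibitem{SSV} Sharan V, Sidford A and Valiant G 2019 Memory-sample tradeoffs for linear regression with small error {\it Proc. 51st ACM Symp. on Theory of Computing}
\bibitem{OpenAI} OpenAI 2026 Memory and precision in noiseless Gaussian regression, preprint, \texttt{github.com/openai/math}
\bibitem{BC} Borodin A and Cook S 1982 {\it SIAM J. Comput.} {\bf 11} 287
\bibitem{YB} Yu J and Blanchard M 2026 Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems, arXiv:2611.29320
\bibitem{Mattila} Mattila P 2015 {\it Fourier Analysis and Hausdorff Dimension} (Cambridge: Cambridge University Press)
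\bibitem{Horstein} Horstein M 1963 {\it IEEE Trans. Inf. Theory} {\bf 9} 136
\bibitem{CT} Cover T M and Thomas J A 2006 {\it Elements of Information Theory} 2nd edn (Hoboken, NJ: Wiley)
\end{thebibliography}

\end{document}
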